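\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\def\R{\mathbb R}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries Locating the Limit of Regularized Methods\\[2pt]
on Pseudoconvex Functions:\\[6pt]
the Sharp Dimension-Free Order Is $3/4$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
When a function has many minimizers, a convergence theorem leaves open which of them an algorithm reaches.
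Regularized methods with suitable quadratic models are known to generate a convergent sequence on pseudoconvex functions.
In this paper, we determine how accurately its limit can be located.
Suppose that the objective function is pseudoconvex, has an $L$-Lipschitz gradient and has a minimizer within distance $R$ of the starting point.
If the models use the matrix $aI$, with $h=L/a<1$, and are minimized exactly, then the limit lies within $h^{3/4}R$ of the limit of the gradient flow, in every dimension and for every bounded choice of the regularization parameters.
A bound of the same order holds for inexact steps and for variable matrices with summable growth, relative to a flow that uses the same matrices.
For every small $h$, we then construct a function of $\mathcal O(h^{-1/2})$ variables for which the distance is at least a constant times $h^{3/4}R$.
Hence the exponent $3/4$ is sharp, although the order is one for convex functions and in each fixed dimension.

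\medskip
\noindent\textbf{Keywords.} Regularized methods. Pseudoconvex functions. Gradient flow. Lower bounds.

\section{Introduction}
This paper concerns the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is pseudoconvex, has an $L$-Lipschitz gradient and attains its minimum, possibly at many points.
A \textit{regularized method} (see, e.g., \cite{cgt}) moves from $x_k$ by an approximate minimizer $s_k$ of
\begin{equation}\label{mk}
m_k(s):=f(x_k)+\nabla f(x_k)^Ts+\frac12 s^TQ_ks+\frac{\sigma_k}{r}\norm s^r .
\end{equation}
Cristofari~\cite{cristofari} proved that, for $r\ge3$ and suitable matrices $Q_k$, the whole sequence $\{x_k\}$ converges to a minimizer $x^*$, however the parameters $\sigma_k$ are chosen in $[0,\sigma_{\max}]$.
The proof rests on variable metric quasi-Fej\'er monotonicity~\cite{cv} and obtains $x^*$ by compactness.
It does not say \textit{which minimizer is reached}, or how far the free parameters can move it.

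We ask how far that theorem can be improved in this direction.
Take for now $Q_k=aI$ with $h:=L/a<1$, let the models be minimized exactly, and let a minimizer lie within distance $R$ of $x_0$.
The natural prediction for $x^*$ is the limit $\xi^*$ of the gradient flow $\dot\xi=-\nabla f(\xi)$, $\xi(0)=x_0$.
We prove that
\begin{equation}\label{intro}
\norm{x^*-\xi^*}\le h^{3/4}R,
\end{equation}
and we extend this bound to the variable matrices and inexact steps of~\cite{cristofari}.
Our main result is that \textit{the exponent $3/4$ cannot be improved}.
For every small $h$, there is an admissible function of $\mathcal O(h^{-1/2})$ variables on which the run with $\sigma_k=0$, that is, the gradient method with stepsize $1/a$, satisfies the reverse of~\eqref{intro} up to an absolute constant.
For large $R$, changing only the regularization parameters moves the limit by the same amount.
The example has to be non-convex and of growing dimension, since otherwise the distance is $\mathcal O(hR)$.

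In the literature, the distance between a gradient flow and its discretization is well understood for convex functions, where the implicit Euler scheme has order one uniformly in time~\cite{nsv,rulla}.
For general smooth functions, the error can grow exponentially with the negative curvature met along the trajectory~\cite{ec}.
For quasiconvex functions, gradient curves can be parametrized by their level sets~\cite{lmv}.
They then solve a sweeping process, for whose implicit discretization Moreau~\cite{moreau} gave a bound of order $1/2$.
We borrow from these works the idea of comparing two curves at equal objective values.
To the best of our knowledge, neither~\eqref{intro} nor a lower bound of this kind has appeared before.

Section~\ref{sec:pseudo} collects the facts on pseudoconvex functions that we need.
Section~\ref{sec:method} describes the algorithm and the curve with which it is compared.
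The upper bounds are proved in Section~\ref{sec:upper} and the example is constructed in Section~\ref{sec:example}.
Section~\ref{sec:concl} contains some final comments.

\section{Pseudoconvexity and Level Sets}\label{sec:pseudo}
We write $\norm\cdot$ for the Euclidean norm and the induced matrix norm, $\norm v_P:=(v^TPv)^{1/2}$ and $t_+:=\max\{t,0\}$.

\begin{assumption}\label{ass}
The function $f$ is pseudoconvex, that is, $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$, and $\nabla f$ is $L$-Lipschitz on $\R^n$.
The starting point $x_0$ is not a minimizer, and there is a minimizer $\bar x$ with $\norm{x_0-\bar x}\le R$.
\end{assumption}

Let $f^*:=f(\bar x)$. Stationary points of a pseudoconvex function are minimizers.
Such a function is also quasiconvex~\cite{mangasarian}, so that
\begin{equation}\label{qc}
f(y)\le f(x)\quad\Rightarrow\quad\nabla f(x)^T(y-x)\le0 .
\end{equation}
The next lemma is a form of an observation of Nesterov (see~\cite[Section~3.2]{nesterov}).

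\begin{lemma}\label{lem:depth}
Let Assumption~\ref{ass} hold and set $\rho(x):=\sqrt{2(f(x)-f^*)/L}$. Then, for all $x$,
\[
\rho(x)\le\norm{x-\bar x},\qquad \norm{\nabla f(x)}\le L\rho(x),\qquad \nabla f(x)^T(x-\bar x)\ge\rho(x)\norm{\nabla f(x)} .
\]
\end{lemma}
\begin{proof}
The descent lemma gives $f(y)\le f^*+\frac L2\norm{y-\bar x}^2$ and $f^*\le f(x)-\frac1{2L}\norm{\nabla f(x)}^2$, whence the first two inequalities.
It also follows that $f(y)\le f(x)$ whenever $\norm{y-\bar x}\le\rho(x)$.
Maximizing $\nabla f(x)^T(y-x)$ over this ball and using~\eqref{qc} gives the third one.
\end{proof}

A sequence is \textit{self-contracted} if $\norm{x_{k+1}-x_l}\le\norm{x_k-x_l}$ for all $l>k$.
The following result is used only for the bound in fixed dimension.

\begin{theorem}[{\cite[Theorem~3.3]{dddl}; see also~\cite{bd}}]\label{th:sc}
For each $n$, there is a constant $C_n$ such that every self-contracted sequence in $\R^n$ of diameter at most $D$ satisfies $\sum_k\norm{x_{k+1}-x_k}\le C_nD$.
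\end{theorem}

\section{Regularized Methods and the Gradient Curve}\label{sec:method}
We study Algorithm~2 of~\cite{cristofari}, restated here as Algorithm~\ref{alg}. Its steps satisfy
\begin{equation}\label{inexact}
\norm{\nabla m_k(s_k)}\le\tau\norm{s_k}\min\{\norm{s_k},1\},
\end{equation}
where $\nabla m_k(s)=g_k+Q_ks+\sigma_k\norm s^{r-2}s$ and $g_k:=\nabla f(x_k)$.

\begin{algorithm}
\caption{Regularized method}\label{alg}
\begin{algorithmic}[1]
\State fix $r\ge3$, $\tau\ge0$, $\sigma_{\max}\ge0$ and $x_0\in\R^n$
\For{$k=0,1,\ldots$}
\State select $\sigma_k\in[0,\sigma_{\max}]$ and a symmetric matrix $Q_k$
\State find $s_k$ such that~\eqref{inexact} holds and let $x_{k+1}=x_k+s_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{condition}\label{cond}
There are $a>2\tau+L$ and a summable sequence $\{\psi_k\}\subseteq[0,\infty)$ such that $Q_k\succeq aI$ and $Q_{k+1}\preceq(1+\psi_k)Q_k$ for all $k\ge0$.
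\end{condition}

This amounts to requiring Condition~2 of~\cite{cristofari} for some $\eta\in(0,1)$.

\begin{theorem}[{\cite[Theorem~3]{cristofari}}]\label{th:source}
Under Assumption~\ref{ass} and Condition~\ref{cond}, the sequence generated by Algorithm~\ref{alg} converges to a minimizer $x^*$ of $f$.
\end{theorem}

Assumption~\ref{ass} and Condition~\ref{cond} are in force until the end of Section~\ref{sec:upper}. We set
\[
h:=\frac{L}{a-\tau}<1,\qquad \zeta:=\prod_{k=0}^\infty(1+\psi_k),\qquad \kappa:=\frac{\zeta\norm{Q_0}}a,\qquad \delta_k:=-g_k^Ts_k,\qquad \rho_k:=\rho(x_k).
\]
By the \textit{scalar case} we mean that $\tau=0$, $Q_k=aI$ and $\psi_k=0$ for all $k$, the parameters $\sigma_k$ remaining free. Then $h=L/a$ and $\zeta=\kappa=1$.

\begin{lemma}\label{lem:steps}
For every $k\ge0$, we have
\begin{enumerate}[label=(\roman*)]
\item $g_k\ne0$, $s_k\ne0$, $\delta_k\ge(a-\tau)\norm{s_k}^2$ and $L\norm{s_k}\le h\norm{g_k}$;
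\item $\theta\mapsto f(x_k+\theta s_k)$ has negative derivative on $[0,1]$, and $f(x_k)-f(x_{k+1})\ge(1-h/2)\delta_k$;
\item $\sum_{i\ge k}\delta_i\le L\rho_k^2\le LR^2$ and $\sum_{i\ge0}\norm{s_i}^2\le hR^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{inexact}, $\nabla m_k(s_k)^Ts_k\le\tau\norm{s_k}^2$, which gives the bound on $\delta_k$.
The bound on $\norm{s_k}$ follows from $\delta_k\le\norm{g_k}\norm{s_k}$.
If $g_k\neq0$, then $s_k\ne0$ by~\eqref{inexact} and $\norm{g_{k+1}}\ge(1-h)\norm{g_k}>0$. Since $g_0\ne0$, item~(i) holds.
The derivative in~(ii) is at most $-\delta_k+\theta L\norm{s_k}^2\le-(1-\theta h)\delta_k$, and we integrate it over $[0,1]$.
Summing~(ii) gives $\sum_{i\ge k}\delta_i\le2(f(x_k)-f^*)=L\rho_k^2$. The rest of~(iii) follows from $\rho_k\le\rho_0\le R$ and~(i).
\end{proof}

It is convenient to write the step in the form
\begin{equation}\label{normal}
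P_ks_k=-\alpha_kg_k+e_k,\qquad I\preceq P_{k+1}\preceq P_k\preceq\kappa I,\qquad 0<\alpha_k\le\frac\zeta a,\qquad\sum_{k=0}^\infty\norm{e_k}\le\Theta,
\end{equation}
with $P_k$ a positive multiple of $Q_k$.
In the scalar case, we take $P_k=I$, $\alpha_k=(a+\sigma_k\norm{s_k}^{r-2})^{-1}$, $e_k=0$ and $\Theta:=0$.
Otherwise, we take $\alpha_k=a^{-1}\prod_{i\ge k}(1+\psi_i)$, $P_k=\alpha_kQ_k$ and $e_k=\alpha_k(\nabla m_k(s_k)-\sigma_k\norm{s_k}^{r-2}s_k)$.
By~\eqref{inexact}, Lemma~\ref{lem:steps}(iii) and $r-1\ge2$, we can then use
\begin{equation}\label{Theta}
\Theta:=\frac\zeta a\Bigl(\tau hR^2+\sigma_{\max}(hR^2)^{(r-1)/2}\Bigr).
\end{equation}

\begin{definition}[gradient curve]\label{def:curve}
Let $\xi_0:=x_0$. Given $\xi_k$, follow the solution of $\dot\xi=-Q_k^{-1}\nabla f(\xi)$ from $\xi_k$ until $f(\xi)=f(x_{k+1})$, and call $\xi_{k+1}$ the point reached.
\end{definition}

\begin{lemma}\label{lem:curve}
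The points $\xi_k$ are well defined and converge to a minimizer $\xi^*$ of $f$.
\end{lemma}
\begin{proof}
Let $y$ be any minimizer. By~\eqref{qc}, $\norm{\xi-y}_{P_k}$ does not increase along the $k$th arc, which therefore stays in a compact set.
As $f(x_{k+1})>f^*$, the gradient is bounded away from zero on the part of this set where $f\ge f(x_{k+1})$. So $\xi_{k+1}$ is reached in finite time.
The sequence $\norm{\xi_k-y}_{P_k}$ is non-increasing and $f(\xi_k)=f(x_k)\to f^*$.
Hence $\{\xi_k\}$ has a limit point $\xi^*$, which is a minimizer. Taking $y=\xi^*$ gives convergence.
\end{proof}

\begin{remark}
If all $Q_k$ are multiples of one positive definite matrix $Q$, then $\xi^*$ is the limit of the flow $\dot\xi=-Q^{-1}\nabla f(\xi)$, $\xi(0)=x_0$.
In the scalar case, it thus depends only on $f$ and $x_0$.
In general, it also depends on the matrices and on the objective values at which they are changed.
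\end{remark}

\section{Analysis of the Limit Point}\label{sec:upper}
We bound the error created by one step in two ways.
The first bound is proportional to the length of the step and is used while the objective error is large.
The second is proportional to the objective decrease and is used afterwards.

\subsection{Preliminary Results}
We begin by bounding the length traveled while the objective error is large.

\begin{lemma}\label{lem:length}
With $U:=\sqrt\kappa R+\Theta$, we have $\sum_{k\ge0}\alpha_k\norm{g_k}\rho_k\le U^2$ and $\norm{x_k-\bar x}\le U$ for all $k$.
\end{lemma}
\begin{proof}
Let $u_k:=\norm{x_k-\bar x}_{P_k}$ and $v_k:=\norm{x_{k+1}-\bar x}_{P_k}\ge u_{k+1}$.
Lemmas~\ref{lem:depth} and~\ref{lem:steps} give $\norm{s_k}\le\rho_k$, so that $\delta_k\le\norm{g_k}\rho_k\le g_k^T(x_k-\bar x)$. By~\eqref{normal},
\[
v_k^2-u_k^2=(-\alpha_kg_k+e_k)^T(x_k+x_{k+1}-2\bar x)\le-\alpha_k\norm{g_k}\rho_k+\norm{e_k}(u_k+v_k).
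\]
It follows that $u_{k+1}\le v_k\le u_k+\norm{e_k}$, and then that $u_{k+1}^2+\alpha_k\norm{g_k}\rho_k\le(u_k+\norm{e_k})^2$.
With $\Theta_k:=\sum_{i\ge k}\norm{e_i}$, these two inequalities give
\[
(u_{k+1}+\Theta_{k+1})^2+\alpha_k\norm{g_k}\rho_k\le(u_k+\Theta_k)^2 .
\]
Both claims follow by summation, since $u_0+\Theta_0\le U$.
\end{proof}

\begin{lemma}\label{lem:onestep}
The distances $d_k:=\norm{x_k-\xi_k}_{P_k}$ satisfy
\begin{align}
d_{k+1}&\le d_k+\tfrac h2\alpha_k\norm{g_k}+\norm{e_k},\label{first}\\
d_{k+1}&\le(d_k^2+\alpha_k\delta_k)^{1/2}+\norm{e_k}.\label{second}
\end{align}
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$, let $x(\theta):=x_k+\theta s_k$ and let $\xi(\theta)$ be the point of the $k$th arc with the same objective value.
By Lemma~\ref{lem:steps}(ii), $\xi(\theta)$ is continuously differentiable and $P_k\xi'$ is a negative multiple of $\nabla f(\xi)$.
Let $D(\theta):=\norm{x-\xi}_{P_k}$, so that $D(0)=d_k$ and $D(1)\ge d_{k+1}$.
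Since $\nabla f(\xi)^T(x-\xi)\le0$ by~\eqref{qc}, we have
\[
\tfrac12(D^2)'\le(P_ks_k)^T(x-\xi)\le\alpha_kg_k^T(\xi-x)+\norm{e_k}D .
\]
Using $\nabla f(x)^T(\xi-x)\le0$, we get
$g_k^T(\xi-x)\le\norm{g_k-\nabla f(x)}D\le\theta h\norm{g_k}D$.
Thus $D'\le\theta h\alpha_k\norm{g_k}+\norm{e_k}$ wherever $D>0$, which proves~\eqref{first}.

Using instead $g_k^T(\xi-x_k)\le0$, we get $g_k^T(\xi-x)\le\theta\delta_k$.
Then the derivative of $(D^2+(1-\theta^2)\alpha_k\delta_k)^{1/2}$ is at most $\norm{e_k}$ on $[0,1)$, which proves~\eqref{second}.
\end{proof}

\subsection{The Upper Bound}
\begin{theorem}\label{th:upper}
Let $\{x_k\}$ be generated by Algorithm~\ref{alg} under Assumption~\ref{ass} and Condition~\ref{cond}. Then
\[
\norm{x^*-\xi^*}\le\sup_{k\ge0}\norm{x_k-\xi_k}\le\zeta^{1/4}h^{3/4}(\sqrt\kappa R+\Theta)+\Theta .
\]
In the scalar case, the right-hand side equals $h^{3/4}R$.
\end{theorem}
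\begin{proof}
Fix $\rho>0$ and let $K$ be the first index with $\rho_K\le\rho$. Lemmas~\ref{lem:length} and~\ref{lem:steps}(iii) give
\begin{equation}\label{split}
\sum_{k<K}\alpha_k\norm{g_k}\le\frac{U^2}\rho,\qquad\sum_{k\ge K}\alpha_k\delta_k\le\zeta h\rho^2 .
\end{equation}
Start from $d_0=0$, and apply~\eqref{first} for $k<K$ and~\eqref{second} for $k\ge K$.
Since $((u+v)^2+w)^{1/2}\le(u^2+w)^{1/2}+v$ for $u,v,w\ge0$, induction yields
\[
d_k\le\Bigl(\frac{h^2U^4}{4\rho^2}+\zeta h\rho^2\Bigr)^{1/2}+\Theta\qquad\forall k\ge0 .
\]
It remains to choose $\rho^2=\frac12U^2\sqrt{h/\zeta}$ and to note that $\norm{x_k-\xi_k}\le d_k$.
\end{proof}

\begin{remark}
If $a\to\infty$ while $L$, $R$, $r$, $\tau$, $\sigma_{\max}$, $\zeta$ and $\kappa$ are fixed, then~\eqref{Theta} gives $\Theta=\mathcal O(h^2)$. The bound is then $\mathcal O(h^{3/4})$, uniformly in $n$.
\end{remark}

\subsection{Two Cases of Order One}
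The next result shows what a worst-case example must look like.
Item~(i) is a standard computation, included for comparison.

\begin{proposition}\label{prop:one}
In the scalar case, the following holds:
\begin{enumerate}[label=(\roman*)]
\item if $f$ is convex, then $\norm{x^*-\xi^*}\le hR/\sqrt6$;
\item if $h\le1/5$, then $\norm{x^*-\xi^*}\le C_nhR$, with $C_n$ as in Theorem~\ref{th:sc}.
\end{enumerate}
\end{proposition}
\begin{proof}
Here $s_k=-\alpha_kg_k$ and $\delta_k=\norm{g_k}\norm{s_k}$.

(i) Let $\xi$ solve $\dot\xi=-\nabla f(\xi)$, $\xi(0)=x_0$. Let $x=x_k-\theta g_k$ at time $\sum_{i<k}\alpha_i+\theta$, for $\theta\in[0,\alpha_k]$.
This covers all times, because $\inf_k\alpha_k>0$. By cocoercivity of $\nabla f$,
\[
\frac{d}{d\theta}\frac{\norm{x-\xi}^2}2\le-\frac1L\norm{\nabla f(\xi)-g_k}^2+\theta\norm{\nabla f(\xi)-g_k}\norm{g_k}\le\frac{L\theta^2\norm{g_k}^2}4 .
\]
Hence $\norm{x^*-\xi^*}^2\le\frac L6\sum_k\alpha_k^2\delta_k\le h^2R^2/6$.

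(ii) Let $l>k$ and $E:=f(x_k)-f(x_l)\ge0.9\,\delta_k$.
Summing $\norm{g_{i+1}}^2\le\norm{g_i}^2+3L\delta_i$ over $k\le i<l$ gives $\norm{g_l}^2\le\norm{g_k}^2+6LE$, so that $\norm{g_l}\le\norm{g_k}+3LE/\norm{g_k}$. By the descent lemma,
\[
f(x_l-s_k/2)\le f(x_l)+\tfrac12\delta_k+\tfrac32hE+\tfrac18h\delta_k\le f(x_k).
\]
Now~\eqref{qc} gives $s_k^T(x_l-x_k-s_k/2)\ge0$, that is, $\norm{x_{k+1}-x_l}\le\norm{x_k-x_l}$.
So $\{x_k\}$ is self-contracted, and its diameter is at most $2R$ by Lemma~\ref{lem:length}.
Theorem~\ref{th:sc} and~\eqref{first} give $\norm{x^*-\xi^*}\le\frac h2\sum_k\norm{s_k}\le C_nhR$.
\end{proof}

\section{An Example Attaining the Order $3/4$}\label{sec:example}
We define $f$ through its sublevel sets, which shrink as a parameter $t$ grows.
They are bounded by $M$ moving \textit{walls}, which push the iterates one after another, each over a distance of order $M$.
The path has length of order $M^2$, while $R$ is of order $M^{3/2}$.
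Each wall tilts back and forth $M$ times and stays flat near the iterates.
One tilt has no net sideways effect on the flow, but it displaces the gradient method with stepsize $\alpha$ by an amount of order $\alpha$, always in the same direction.
For $\alpha$ of order $M^{-2}$, the total displacement is of order one, that is, of order $\alpha^{3/4}R$.

The difficulty is to keep the Lipschitz constant of $\nabla f$ independent of $M$.
A wall must almost stop once it has done its work, and a slowly moving level set means a large gradient.
We therefore add one more constraint, the \textit{guard}, which never touches the iterates and replaces each wall before it becomes slow.

Paths that use one new direction at a time are common in lower bounds~\cite{cdhs}, and were used in~\cite{gbr} to obtain long gradient curves of quasiconvex functions.
Counterexamples built from prescribed level sets appear in~\cite{bp}.
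The displacement comes from the first-order correction known in backward error analysis (see, e.g., \cite{igr}).

In this section, $A:=10^4$ and $M>A$ is an integer.
The letter $C$ and the symbol $\mathcal O$ refer to absolute constants, which may change from line to line.
We work in $\R^{M+2}$, with standard basis $\{\mathbf e_i\}$, and write
\[
\nu_j:=\frac{\mathbf e_j+\mathbf e_{j+1}}{\sqrt2},\qquad y_j=y_j(x):=\nu_j^Tx\quad(1\le j\le M),\qquad z=z(x):=\mathbf e_{M+2}^Tx,\qquad\bar t:=50M^2 .
\]
For a locally Lipschitz map, $\lip_x$ at a point denotes the infimum, over the neighborhoods of that point, of its Lipschitz constants with respect to $x$.
These moduli satisfy the product, quotient and chain rules as inequalities.
A map on $\R^n$ whose modulus is everywhere at most $C$ is $C$-Lipschitz.

\subsection{The Walls}
The position of wall $j$ is
\[
u_j(t):=M\beta\Bigl(\frac tM-50j\Bigr),\qquad\text{where}\quad\beta(u):=\begin{cases}u&\text{if }u\le40,\\41-(u-39)^{-1}&\text{if }u\ge40.\end{cases}
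\]
Note that $\beta(u)\le\min\{u,41\}$, that $0<\beta'\le1$ and that $\beta'$ is non-increasing and Lipschitz. The tilts are described by
\[
Z(u):=\begin{cases}10^{-3}\sin^4(\pi u)&\text{if }u\in[30M,31M],\\0&\text{otherwise.}\end{cases}
\]
This is a $C^3$ function with $|Z|,|Z'|,|Z''|\le1/10$ and $|Z'''|\le C$.
Let $H(z):=\int_0^z\min\{1,(v-1)_+\}\,dv$ and $\phi(z):=z-H(z)+H(-z)$.
Then $H$ is convex, $H(z)+H(-z)\le|z|$ and $|\phi|\le3/2$. For $1\le j\le M$, define
\[
\Phi_j(x,t):=B(z,u_j(t))-y_j,\qquad B(z,u):=u+H(z)+H(-z)-Z'(u)\bigl(\phi(z)-Z(u)\bigr).
\]
Up to an affine function of $z$, $B$ equals $(1+Z')H(z)+(1-Z')H(-z)$, so $\Phi_j$ is convex in $x$.
The gradient of $\Phi_j$ in $(x,t)$ is bounded by $C$ and is $C$-Lipschitz.
Since $\partial_uB=1+Z'^2-Z''(\phi-Z)\ge1/2$, we also have
\begin{equation}\label{wall1}
\partial_t\Phi_j\ge\tfrac12\beta'(t/M-50j)>0,\qquad\Phi_j\le u_j(t)+|z|-y_j+1 .
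\end{equation}
Finally, for $|z|\le1$,
\begin{equation}\label{wall2}
\Phi_j=u_j-Z'(u_j)\bigl(z-Z(u_j)\bigr)-y_j,\qquad\text{and hence}\qquad|\Phi_j-(u_j-y_j)|\le1 .
\end{equation}

\subsection{The Guard}
The guard is defined in the scaled variables $X=x/M$ and $\omega=t/M^2$.
For $\mu>0$, continue the function $y^{-2}$ to the left of $\mu$ by its tangent:
\[
q(y,\mu):=\begin{cases}y^{-2}&\text{if }y\ge\mu,\\(3\mu-2y)/\mu^3&\text{if }y\le\mu.\end{cases}
\]
The function $q$ is positive, $C^1$, convex in $y$ and non-increasing in both arguments. For $1\le j\le M$, let
\begin{gather*}
\ell_j(X):=y_j(X)-|z(X)|,\qquad I_j:=\Bigl[\frac{50j-2}M,\frac{50j+A}M\Bigr],\\
\mu_j(\omega):=\max\bigl\{M^{-1/3},\ \dist(\omega,I_j)^{1/4},\ \dist(\omega,I_j)\bigr\},
\end{gather*}
and set
\begin{align*}
W(X,\omega)&:=\max\Bigl\{1,\ \max_jq\bigl(\ell_j(X)-44,\mu_j(\omega)\bigr)\Bigr\},\\
F(X,\omega)&:=\omega+(A+1)\max_j\bigl(-\ell_j(X)\bigr)_++\int_{-\infty}^\omega\bigl(W(X,\omega')-1\bigr)\,d\omega'.
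\end{align*}
For each $X$, the integrand vanishes when $\omega'$ is sufficiently negative.
Each $\ell_j$ is concave and $\sqrt2$-Lipschitz, so $W$ and $F$ are convex in $X$.
We smooth $F$ by a Moreau envelope and scale back:
\[
G(X,\omega):=\min_Y\bigl\{F(Y,\omega)+5A\norm{X-Y}^2\bigr\},\qquad\Phi_0(x,t):=M\bigl(G(x/M,t/M^2)-A\bigr).
\]
Below, $Y=Y(X,\omega)$ denotes the minimizer in the definition of $G$.

\begin{lemma}\label{lem:guard1}
The function $\Phi_0$ is $C^1$, is convex in $x$ and tends to $\pm\infty$ as $t\to\pm\infty$. Moreover, $V:=\partial_t\Phi_0=W(Y,\omega)/M\ge1/M$ and
\begin{equation}\label{moduli}
\lip_x\nabla_x\Phi_0\le CV,\qquad\lip_t\nabla_x\Phi_0\le CV^2,\qquad\lip_xV\le CV^2,\qquad\lip_tV\le CV^3 .
\end{equation}
\end{lemma}
\begin{proof}
The envelope preserves convexity, and the limits follow from $\omega\le G\le F$.

We have $|\partial_yq|\le2q^{3/2}$. The derivative $\partial_\mu q$ vanishes for $y\ge\mu$, while for $y<\mu$ we have $|\partial_\mu q|\le3q/\mu$ and $\mu^{-1}\le q^{1/2}$.
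Since $\lip_\omega\mu_j\le\max\{\mu_j^{-3},1\}$, it follows that
\begin{equation}\label{Wlip}
\lip_XW\le3W^{3/2},\qquad\lip_\omega W\le3W^3 .
\end{equation}
The proximal point $Y$ is $1$-Lipschitz in $X$, and $\nabla_XG=10A(X-Y)$.
Let $Y'=Y(X,\omega')$. Comparing the two strongly convex problems and using $\partial_\omega F=W$, we obtain
\[
\int_\omega^{\omega'}W(Y',\cdot)+5A\norm{Y-Y'}^2\le G(X,\omega')-G(X,\omega)\le\int_\omega^{\omega'}W(Y,\cdot)-5A\norm{Y-Y'}^2 .
\]
In particular, $10A\norm{Y-Y'}^2\le\int_\omega^{\omega'}(W(Y,\cdot)-W(Y',\cdot))$.
As $W$ is $3M$-Lipschitz in $X$, the map $Y$ is Lipschitz in $\omega$.
The same inequalities then give $\partial_\omega G=W(Y,\omega)$ and, by~\eqref{Wlip}, $\lip_\omega Y\le CW(Y,\omega)^{3/2}$.
Thus $G$ is $C^1$ and, with $W=W(Y,\omega)\ge1$,
\[
\lip_X\nabla_XG\le C,\qquad\lip_\omega\nabla_XG\le CW^{3/2},\qquad\lip_X\partial_\omega G\le CW^{3/2},\qquad\lip_\omega\partial_\omega G\le CW^3 .
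\]
Returning to $(x,t)$ divides these four bounds by $M$, $M^2$, $M^2$ and $M^3$, respectively, which gives~\eqref{moduli}.
\end{proof}

The next lemma shows that the guard has speed of order one wherever it can meet a wall.
It also identifies a region in which the guard plays no role.

\begin{lemma}\label{lem:guard2}
The following holds at every point $(x,t)$:
\begin{enumerate}[label=(\roman*)]
\item if $\Phi_0\le0$, then $\norm{\nabla_x\Phi_0}\le5A$;
\item if $\Phi_0\le0$ and $\Phi_j\ge-1$ for some $j\ge1$, then $\omega\in I_j$ and $4\le V\le93$;
\item if $t\le\bar t$, $|z|\le1$, $y_j\ge0$ for all $j$, and $y_j\ge49M$ whenever $(50j+90)M\le t$, then $\Phi_0<-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We show that $\norm{X-Y}\le1/2$. For $\omega\ge-1$, this follows from $\omega+5A\norm{X-Y}^2\le G\le A$.
For $\omega<-1$, we have $\mu_j(\omega')\ge|\omega'|$ on $(-\infty,\omega]$, and $q(\cdot,\mu)$ is $2\mu^{-3}$-Lipschitz.
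So $F(\cdot,\omega)$ is $\sqrt2(A+2)$-Lipschitz and $10A\norm{X-Y}\le\sqrt2(A+2)$.

(ii) From $F(Y,\omega)\le A$ we get $(A+1)\ell_i(Y)\ge\omega-A$, and hence
\begin{equation}\label{ell1}
\ell_i(Y)\ge\min\{-1,\omega\}\qquad\forall i .
\end{equation}
By~\eqref{wall1}, $\ell_j(X)\le\beta(M\omega-50j)+2/M$. Since $\norm{X-Y}\le1/2$, it follows that
\begin{equation}\label{ell2}
\ell_j(Y)\le\min\{M\omega-50j+1,\ 42\}.
\end{equation}
These two inequalities exclude $\omega<-1$ and then give $\omega\ge\min I_j$.
By~\eqref{ell2}, $W(Y,\cdot)\ge q(-2,M^{-1/3})\ge4M$ on $I_j$.
If $\omega>\max I_j$, we would get $F(Y,\omega)\ge(4M-1)(A+2)/M>A$. So $\omega\in I_j$ and $V\ge4$.
By~\eqref{ell1}, $W(Y,\omega)\le q(-45,M^{-1/3})\le93M$.

(iii) All $\ell_j(X)$ are at least $-1/M$, so the second term of $F(X,\omega)$ is at most $1$.
Indices with $y_j\ge49M$ have $q<1$ and do not affect $W(X,\cdot)$.
Every other index has $\min I_j>\omega-92/M$ and contributes at most $q(-45,\mu_j)\le93\max\{\mu_j^{-2},\mu_j^{-3}\}$. Therefore
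\[
G\le F(X,\omega)\le50+1+93\Bigl(\frac{92}M\cdot M+\int_0^1v^{-3/4}\,dv+\int_1^\infty v^{-2}\,dv\Bigr)=9072<A-1 .\qedhere
\]
\end{proof}

\subsection{The Objective Function}
We combine the guard and the walls in
\[
\Psi(x,t):=\sum_{j=0}^M\bigl(1+\Phi_j(x,t)\bigr)_+^2 .
\]
This function is $C^1$ and convex in $x$. For fixed $x$, it vanishes for very negative $t$, tends to $+\infty$ with $t$, and has $\partial_t\Psi>0$ wherever it is positive.
So the equation $\Psi(x,t)=1$ has a unique solution $t=T(x)$, and $T$ is $C^1$ with
\begin{equation}\label{gradT}
\nabla T(x)=-\frac1D\sum_{j=0}^M\lambda_j\nabla_x\Phi_j,\qquad D:=\sum_{j=0}^M\lambda_j\partial_t\Phi_j,\qquad\lambda_j:=(1+\Phi_j)_+ .
\end{equation}
Here all terms are evaluated at $(x,T(x))$, where $\sum_j\lambda_j^2=1$ and every $\Phi_j$ is non-positive.
We call the index $j$ \textit{active} at $x$ if $\lambda_j>0$. The objective function and the starting point are
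\begin{equation}\label{deff}
f(x):=\int_{T(x)}^\infty\chi(t)\,dt,\qquad\chi(t):=\min\bigl\{1,(1-t/\bar t)_+\bigr\},\qquad x_0:=\tfrac12\mathbf e_{M+2}.
\end{equation}

\begin{proposition}\label{prop:f}
The pair $(f,x_0)$ satisfies Assumption~\ref{ass} with $R=70M^{3/2}$ and with an absolute constant $L=L_0$.
Moreover, $f^*=0$, $T(x_0)=50M$ and $\nabla T$ is $C$-Lipschitz.
At points where some wall is active, $D\ge1/C$ and $\norm{\nabla T}\le C$.
\end{proposition}
\begin{proof}
To bound $\lip_x\nabla T$ at a point $x$, we distinguish two cases.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\Phi_j(x,T(x))<-1$ for all $j\ge1$. Near $x$, we have $\nabla T=-\nabla_x\Phi_0/V$.
Lemma~\ref{lem:guard2}(i) gives $\norm{\nabla T}\le C/V\le CM$, and~\eqref{moduli} gives
\[
\lip_x\nabla T\le C\,\frac{V+V^2\norm{\nabla T}}V+C\,\frac{V^2+V^3\norm{\nabla T}}{V^2}\le C .
\]
\item Suppose that the set $\mathcal J$ of indices $j\ge1$ with $\Phi_j(x,T(x))\ge-1$ is non-empty.
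Near $x$, only the indices in $\mathcal J\cup\{0\}$ contribute to~\eqref{gradT}.
By Lemma~\ref{lem:guard2}(ii), $4\le V\le93$ and $\omega\in I_j$ for all $j\in\mathcal J$.
Hence $|\mathcal J|\le C$ and, by~\eqref{wall1}, $\partial_t\Phi_j\ge\beta'(A)/2$ for $j\in\mathcal J$.
As $\sum_j\lambda_j\ge1$, we get $D\ge1/C$.
The gradients in $(x,t)$ of the contributing functions $\Phi_j$, and the moduli of these gradients, are at most $C$; for $j=0$ we use~\eqref{moduli} and Lemma~\ref{lem:guard2}(i).
So~\eqref{gradT} gives first $\norm{\nabla T}\le C$ and then $\lip_x\nabla T\le C$.
\end{enumerate}
Since $\nabla f=-\chi(T)\nabla T$, we conclude that $\lip_x\nabla f\le\norm{\nabla T}^2/\bar t+C\le C$ everywhere.

Next, let $f(x')<f(x)$. Then $T(x')>T(x)$ and $\chi(T(x))>0$.
Thus $\Psi(x',T(x))<1=\Psi(x,T(x))$, and convexity gives $\nabla_x\Psi(x,T(x))^T(x'-x)<0$.
As $\nabla f(x)$ is a positive multiple of $\nabla_x\Psi(x,T(x))$, the function $f$ is pseudoconvex.

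Finally, we use~\eqref{wall2} and Lemma~\ref{lem:guard2}(iii).
At $(x_0,50M)$, we have $\Phi_1=0$ and $\Phi_j<-1$ for $j\ne1$. So $T(x_0)=50M$ and $f(x_0)>0$.
At $\bar x:=49M\sum_j\nu_j$, we have $\Psi(\bar x,\bar t)=0$, so $f(\bar x)=0$.
Since $\norm{\sum_j\nu_j}^2\le2M$, we have $\norm{x_0-\bar x}\le70M^{3/2}$.
\end{proof}

\subsection{The Iterates}
Consider the gradient method $x_{k+1}=x_k-\alpha\nabla f(x_k)$ for~\eqref{deff}, with
\begin{equation}\label{small}
0<\alpha M^2\le c_0,
\end{equation}
where $c_0\le1$ is a sufficiently small absolute constant.
This is the scalar case of Algorithm~\ref{alg} with $a=1/\alpha>L_0$ and $\sigma_k=0$.
Write $t_k:=T(x_k)$, $z_k:=z(x_k)$, $\chi_k:=\chi(t_k)$ and $\Delta_k:=t_{k+1}-t_k$, so that $s_k=\alpha\chi_k\nabla T(x_k)$.
By Theorem~\ref{th:source} and Lemma~\ref{lem:steps}, $t_k$ increases strictly from $50M$ to the limit $\bar t$.
We first show that the walls act one after another.

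\begin{lemma}\label{lem:order}
Suppose that $|z_i|\le1$ for all $i\le k$. Then the guard is inactive at $x_k$ and $\norm{s_k}+\Delta_k\le C\alpha$.
If $(50j+29)M\le t_k\le(50j+49)M$, then $j$ is the only active index at $x_k$.
\end{lemma}
\begin{proof}
We argue by induction on $k$, assuming the claims for all $i<k$.
By~\eqref{gradT} and Proposition~\ref{prop:f}, each of $x_0,\ldots,x_k$ has the form $\sum_j\gamma_j\nu_j+z\mathbf e_{M+2}$.
The coefficient $\gamma_j$ starts at zero and changes only when wall $j$ is active, in which case it increases by at most $C\alpha\le1$.
With $\gamma_0=\gamma_{M+1}=0$, we have
\[
y_j=\gamma_j+\tfrac12(\gamma_{j-1}+\gamma_{j+1})\ge0 .
\]
By~\eqref{wall2}, $y_j\ge u_j-1$ at each of these iterates, and $y_j\le u_j+2$ when wall $j$ is active.
Consequently, $\gamma_j\le41M+3\le42M$. Moreover, wall $j$ is inactive and $\gamma_j=0$ as long as $t_i\le(50j-1)M$.

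Let $b\in\{29,40\}$ and suppose that $t_k\ge(50j+b)M$.
At the first iterate with $t_i\ge(50j+b)M$, we still have $\gamma_{j+1}=0$, because $\Delta_{i-1}\le1$.
So $\gamma_j+\gamma_{j-1}/2\ge bM-1$ there. By monotonicity, at $x_k$ we have
\[
\gamma_j+\tfrac12\gamma_{j-1}\ge bM-1,\qquad\gamma_j\ge(b-21)M-1 .
\]
Apply the first inequality to $j$ with $b=40$, and the second one to $j+1$ with either value of $b$. We obtain
\begin{align*}
t_k\ge(50j+79)M\quad&\Rightarrow\quad y_j\ge44M-\tfrac32>u_j+2,\\
t_k\ge(50j+90)M\quad&\Rightarrow\quad y_j\ge49.5M-\tfrac32\ge49M ,
\end{align*}
where $j+1\le M$ because $t_k<\bar t$.
By the second implication and Lemma~\ref{lem:guard2}(iii), the guard is inactive at $x_k$.
So some wall is active, and Proposition~\ref{prop:f} gives $\norm{s_k}\le C\alpha$ and $\Delta_k\le C\alpha$.
If $t_k$ lies in the stated range, the walls before $j$ are inactive by the first implication.
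Those after $j$ are inactive because $t_k\le(50(j+1)-1)M$.
\end{proof}

Now we measure the sideways displacement. Let $\hat Z(t):=\sum_jZ(u_j(t))$.
This function equals $10^{-3}\sin^4(\pi t)$ on the intervals $J_j:=[(50j+30)M,(50j+31)M]$ and vanishes elsewhere. For $|z|\le1$, define
\[
\vartheta(t):=\arctan\hat Z'(t),\qquad w:=\frac{z-\hat Z(t)}{\cos\vartheta(t)},\qquad p:=\frac1{\sec\vartheta(t)-w\vartheta'(t)}\in\bigl[\tfrac12,2\bigr].
\]
The function $\vartheta$ is $C^2$, with $|\vartheta|,|\vartheta'|\le1/10$ and $|\vartheta''|\le C$. A subscript $k$ denotes evaluation at $(z_k,t_k)$.

\begin{lemma}\label{lem:drift}
If $|z_i|\le4/5$ for all $i\le k$, then
\begin{equation}\label{drift}
w_{k+1}-w_k=-\frac{\alpha\chi_k}2\Bigl(\sin\vartheta_{k+1}-\sin\vartheta_k+w_kp_k(\vartheta_k')^2\Delta_k\cos\vartheta_k\Bigr)+\mathcal O(\alpha^2\Delta_k).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:order}, $|z_{k+1}|\le1$, so that lemma applies to $x_{k+1}$ as well.
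If $[t_k,t_{k+1}]$ meets no $J_j$, then~\eqref{wall2} and~\eqref{gradT} give $z_{k+1}=z_k$, and~\eqref{drift} holds with both sides equal to zero.

Suppose that $[t_k,t_{k+1}]$ meets $J_j$. Then $j$ is the only active index at $x_k$ and at $x_{k+1}$, so $\Phi_j=0$ at both points.
The step is a combination of the orthonormal vectors $\nu_j$ and $\mathbf e_{M+2}$, and we follow it in the coordinates $y:=y_j+50jM$ and $z$.
By~\eqref{wall2}, the equation $\Phi_j=0$ reads $y=t-\hat Z'(t)(z-\hat Z(t))$, that is,
\[
(y,z)=(t,\hat Z(t))+w\,(-\sin\vartheta(t),\cos\vartheta(t)).
\]
This defines $t$ and $w$ as $C^2$ functions of $(y,z)$ on the strip $|z|\le1$. Differentiating, we find
\[
\nabla t=p\,(\cos\vartheta,\sin\vartheta),\qquad\nabla w=(-\sin\vartheta,\cos\vartheta).
\]
Thus the step has length $\alpha\chi_kp_k$ and direction $(\cos\vartheta_k,\sin\vartheta_k)$. At distance $v$ along it,
\[
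\frac{dt}{dv}=p\cos(\vartheta-\vartheta_k)=p_k+\mathcal O(v),\qquad\frac{dw}{dv}=-\sin(\vartheta-\vartheta_k)=-\vartheta'_kp_kv+\mathcal O(v^2).
\]
Integration gives $\Delta_k=\alpha\chi_kp_k^2(1+\mathcal O(\alpha))$ and
\[
w_{k+1}-w_k=-\tfrac12\alpha\chi_kp_k\vartheta'_k\Delta_k+\mathcal O(\alpha^2\Delta_k).
\]
To get~\eqref{drift}, substitute $p_k=(1+w_kp_k\vartheta'_k)\cos\vartheta_k$ and use
$\vartheta'_k\Delta_k\cos\vartheta_k=\sin\vartheta_{k+1}-\sin\vartheta_k+\mathcal O(\alpha\Delta_k)$.
\end{proof}

\begin{proposition}\label{prop:shift}
There are absolute constants $M_0$, $c_0>0$ and $c_1>0$ such that, for $M\ge M_0$ and $\alpha$ as in~\eqref{small}, the limits of the gradient method and of the gradient flow for~\eqref{deff} satisfy
\[
z(\xi^*)=\tfrac12,\qquad z(x^*)\le\tfrac12-c_1\alpha M^2 .
\]
\end{proposition}
\begin{proof}
We show by induction that $|w_K-\frac12|\le\frac1{10}$ for all $K$, which implies $|z_K|\le4/5$.
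We have $w_0=1/2$. If the claim holds for all indices below $K$, we can sum~\eqref{drift} over $k<K$.
Since $\{\chi_k\}\subseteq[0,1]$ is monotone, summation by parts gives $\sum_{k<K}\chi_k(\sin\vartheta_{k+1}-\sin\vartheta_k)=\mathcal O(1)$.
Also, $\alpha^2\sum_k\Delta_k\le\alpha^2\bar t\le50\alpha$. Hence
\begin{equation}\label{sumdrift}
\frac12-w_K=\frac\alpha2\sum_{k<K}\chi_kw_kp_k(\vartheta'_k)^2\Delta_k\cos\vartheta_k+\mathcal O(\alpha).
\end{equation}
The right-hand side is at most $C\alpha M^2$ in absolute value. For small $c_0$, this closes the induction.

All terms of the sum in~\eqref{sumdrift} are therefore non-negative, and $\chi_kw_kp_k\cos\vartheta_k\ge1/20$ when $t_k\le\bar t/2$.
As $(\vartheta')^2$ is $C$-Lipschitz and $\Delta_k\le C\alpha$,
\[
\sum_{k:\,t_k\le\bar t/2}(\vartheta'_k)^2\Delta_k\ge\int_{50M}^{\bar t/2}\vartheta'(t)^2\,dt-C\alpha M^2\ge\frac{M^2}C-C .
\]
The last inequality holds because the range of integration contains $J_j$ for all $j\le M/2-1$, and each $J_j$ consists of $M$ periods of $\sin^4(\pi t)$.
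Since $\hat Z$ vanishes near $\bar t$, we have $w_K\to z(x^*)$. For $M_0$ large enough, \eqref{sumdrift} thus gives
\begin{equation}\label{twosided}
c_1\alpha M^2\le\tfrac12-z(x^*)\le C\alpha M^2 .
\end{equation}
Finally, fix $M$ and let $\alpha\to0$. Then $x^*\to\xi^*$ by Theorem~\ref{th:upper}, and~\eqref{twosided} shows that $z(\xi^*)=1/2$.
\end{proof}

\subsection{Main Result}
We can now show that Theorem~\ref{th:upper} has the right order.

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$, $h_0\in(0,1)$ and $n_0$ with the following property.
Let $L,R,a>0$ be such that $h=L/a\le h_0$, and let $n\ge n_0$.
Then there are $f\colon\R^n\to\R$ and $x_0$ satisfying Assumption~\ref{ass} for which Algorithm~\ref{alg}, in the scalar case and with $\sigma_k=0$ for all $k$, gives
\[
\norm{x^*-\xi^*}\ge c\,\min\bigl\{h^{3/4},\,h\sqrt n\bigr\}\,R .
\]
In particular, for $n\ge\max\{n_0,h^{-1/2}\}$, the worst-case value of $\norm{x^*-\xi^*}$ in the scalar case lies between $c\,h^{3/4}R$ and $h^{3/4}R$.
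\end{theorem}
\begin{proof}
Let $\alpha:=h/L_0$ and $M:=\min\{n-2,\lfloor\sqrt{c_0/\alpha}\rfloor\}$.
Then~\eqref{small} holds, and $M\ge M_0$ if $h_0$ is small and $n_0$ is large.
Let $\hat f$ and $\hat x_0$ be given by~\eqref{deff}, extended to $\R^n$ by variables on which $\hat f$ does not depend.
With $\lambda:=R/(70M^{3/2})$, set
\[
f(x):=\frac L{L_0}\lambda^2\hat f(x/\lambda),\qquad x_0:=\lambda\hat x_0 .
\]
Assumption~\ref{ass} holds by Proposition~\ref{prop:f}.
The iterates for $f$ with stepsize $1/a$ are $\lambda$ times those for $\hat f$ with stepsize $\alpha$, and the limit of the flow scales in the same way.
By Proposition~\ref{prop:shift},
\[
\norm{x^*-\xi^*}\ge\lambda c_1\alpha M^2=\frac{c_1}{70L_0}\,h\sqrt M\,R .
\]
The first claim follows from the choice of $M$, and the second one from Theorem~\ref{th:upper}.
\end{proof}

The same order measures the effect of the regularization parameters alone.
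So no prediction of $x^*$ that ignores these parameters can have a better order than $\xi^*$.

\begin{proposition}\label{prop:sigma}
Consider the scalar case, with fixed $r\ge3$, $\sigma_{\max}>0$, $L$ and $a>L$.
Under Assumption~\ref{ass}, the limits of any two runs from $x_0$ are at most $2h^{3/4}R$ apart.
Conversely, let $h\le h_0$ and $n\ge\max\{n_0,h^{-1/2}\}$.
For every sufficiently large $R$, there are $f$ and $x_0$ satisfying Assumption~\ref{ass} for which the runs with $\sigma_k\equiv0$ and $\sigma_k\equiv\sigma_{\max}$ have limits at least $\frac c2h^{3/4}R$ apart.
\end{proposition}
\begin{proof}
The first claim follows from Theorem~\ref{th:upper}, since $\xi^*$ is the same for all runs.

For the second one, take $f$ and $x_0$ from Theorem~\ref{th:lower} with $R=1$, and let $x^*_\sigma$ be the limit of the run with $\sigma_k\equiv\sigma>0$.
Along this run, $\sigma\norm{s_k}^r\le\delta_k\le L$. By~\eqref{second} and~\eqref{split}, for every $\rho>0$,
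\[
\norm{x^*_\sigma-\xi^*}^2\le\sum_{k=0}^\infty\norm{s_k}^2\le\frac{(L/\sigma)^{1/r}}\rho+h\rho^2 .
\]
Hence $x^*_\sigma\to\xi^*$ as $\sigma\to\infty$.
For all large $\sigma$, the point $x^*_\sigma$ is thus at distance at least $\frac c2h^{3/4}$ from the limit of the run with $\sigma_k\equiv0$.
Now replace $f$ by $R^2f(\cdot/R)$ and $x_0$ by $Rx_0$, which leaves $L$ unchanged.
The new runs with parameters $0$ and $\sigma_{\max}$ are $R$ times the old runs with parameters $0$ and $\sigma_{\max}R^{r-2}$, and the result follows.
\end{proof}

\section{Conclusions}\label{sec:concl}
For pseudoconvex functions with a Lipschitz gradient, the convergence theorem of~\cite{cristofari} can be strengthened so as to locate the limit.
With exact steps and the model matrix $aI$, where $a>L$, the limit lies within $(L/a)^{3/4}R$ of the limit of the gradient flow.
Our example shows that no bound of higher order holds uniformly in the dimension, even for the gradient method with a constant stepsize.

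Thus convex and pseudoconvex functions, which are on the same footing as far as convergence of the iterates is concerned, differ in how accurately the limit is determined.
The order one of the convex theory~\cite{nsv,rulla} is lost.
On the other hand, the exponential amplification that is possible for general non-convex functions~\cite{ec} does not occur when the curves are compared at equal objective values.

Some questions remain open.
The example depends on $h$, and we have only shown its gradient to be Lipschitz, so a bound on the third derivatives might lead to a larger exponent.
We do not claim that the dependence on $\zeta$ and $\kappa$ in Theorem~\ref{th:upper} is optimal.
Finally, the best constant in Proposition~\ref{prop:one}(ii) grows at least like $\sqrt n$ by Theorem~\ref{th:lower}, but we have not determined its order.

\begin{thebibliography}{99}
\bibitem{igr} D.~G.~T. Barrett and B.~Dherin. Implicit gradient regularization. In \emph{International Conference on Learning Representations}, 2021.
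\bibitem{bd} A.~B\"ohm and A.~Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. \emph{J. Convex Anal.}, 29, 2022. arXiv:2003.04201.
\bibitem{bp} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195:553--603, 2022.
\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{cgt} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. \emph{Math. Program.}, 127:245--295, 2011.
\bibitem{cv} P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Anal.}, 78:17--31, 2013.
\bibitem{cristofari} A.~Cristofari. Full convergence of regularized methods for unconstrained optimization. arXiv:2506.11971, 2025.
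\bibitem{dddl} A.~Daniilidis, G.~David, E.~Durand-Cartagena and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25:1211--1239, 2015.
\bibitem{ec} O.~Elkabetz and N.~Cohen. Continuous vs.\ discrete optimization of deep neural networks. In \emph{Advances in Neural Information Processing Systems 34}, 2021.
\bibitem{gbr} C.~Gupta, S.~Balakrishnan and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{lmv} M.~Longinetti, P.~Manselli and A.~Venturi. On steepest descent curves for quasi convex families in $\R^n$. \emph{Math. Nachr.}, 288:420--442, 2015.
\bibitem{mangasarian} O.~L. Mangasarian. Pseudo-convex functions. \emph{J. SIAM Control}, 3:281--290, 1965.
\bibitem{moreau} J.~J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations}, 26:347--374, 1977.
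\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nsv} R.~H. Nochetto, G.~Savar\'e and C.~Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Comm. Pure Appl. Math.}, 53:525--589, 2000.
\bibitem{rulla} J.~Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. \emph{SIAM J. Numer. Anal.}, 33:68--87, 1996.
\end{thebibliography}

\end{document}
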